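# On the Consistency of the Cox Partial Likelihood for the Concordance Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival models are usually trained with the Cox partial likelihood and evaluated with the concordance index. The two criteria agree under proportional hazards, but the partial likelihood is routinely used when this assumption fails. It is therefore important to know whether a nearly optimal partial likelihood still implies a nearly optimal concordance, and at what rate.

In this paper, we answer this question for non-crossing survival curves and independent censoring. We prove that the partial likelihood is consistent for every batch size $k$, and we determine its worst-case concordance regret up to constant factors. At excess risk $\varepsilon$, the regret is of order $\sqrt\varepsilon$ for $k=2$, $\sqrt{\varepsilon\ln(1/\varepsilon)}$ for $k=3$, $\varepsilon^{2/(k+1)}$ for $k\ge4$, and $1/\ln^2(1/\varepsilon)$ for the full partial likelihood. The logarithmic rate affects Cox's estimator itself: with $N$ observations and one covariate taking $O(\ln N)$ values, its regret can be $\Omega(1/\ln^2N)$. Finally, we show that the square-root rate is restored when the hazards do not cross, even if they are far from proportional.

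## 1 Introduction

The partial likelihood of Cox (1972) is the standard loss for learning a risk score from censored event times, for both linear models and neural networks (Katzman et al., 2018; Kvamme et al., 2019). The score is usually judged by the concordance index (Harrell et al., 1982). This is the probability that, of two comparable individuals, the one who fails first has the higher score.

Under proportional hazards, the partial likelihood is optimized by the log hazard ratio, which also maximizes concordance. Many common models, including proportional odds, frailty and most accelerated failure time models, do not have proportional hazards. Their survival curves do not cross, so the correct ranking is still unambiguous. However, the Cox model is misspecified for them, however rich the class of scores is.

This leads to two questions. Is the partial likelihood still a consistent surrogate for concordance? If it is, how small must its excess risk be to guarantee a given concordance?

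### 1.1 Our Contribution

We study the partial likelihood on batches of $k$ individuals, as used in stochastic gradient training, together with the full partial likelihood, denoted by $k=\infty$. We first prove that all these losses are consistent whenever survival curves do not cross and censoring is independent.

We then give matching upper and lower bounds on the concordance regret at excess risk $\varepsilon$:

| Batch size | $k=2$ | $k=3$ | $4\le k<\infty$ | $k=\infty$ |
|---|---|---|---|---|
| Rate $\psi_k(\varepsilon)$ | $\sqrt\varepsilon$ | $\sqrt{\varepsilon\ln(1/\varepsilon)}$ | $\varepsilon^{2/(k+1)}$ | $1/\ln^2(1/\varepsilon)$ |

Thus larger batches give strictly weaker guarantees, and the full partial likelihood has no polynomial regret bound. We turn this into a finite-sample lower bound for Cox's estimator. We also show that the slow rate requires crossing hazards.

### 1.2 Related Work

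Steck et al. (2007) related the partial likelihood to a lower bound on the concordance index. Such a bound does not compare the optimizers of the two criteria. The closest work is that of Elgui et al. (2023), who proved consistency and excess risk bounds for the concordance index. Their results cover well-specified likelihoods and several other losses under suitable model assumptions. Chen et al. (2026) showed that likelihood values need not track concordance during training. To our knowledge, no concordance regret bound, upper or lower, was known for the misspecified partial likelihood.

Struthers and Kalbfleisch (1986) and Lin and Wei (1989) studied the limit of a misspecified parametric Cox estimator. For two groups, the sign of this limit is governed by the classical theory of the log-rank test (Gill, 1980). Zeng et al. (2024) analyzed mini-batch partial likelihoods under the Cox model. Without censoring, the batch loss is the ListMLE loss of Xia et al. (2008), so our results also apply to that loss on lists of independent items.

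For bipartite ranking, square-root regret bounds are known for many losses (Kotłowski et al., 2011; Agarwal, 2014). Gao and Zhou (2015) proved consistency of pairwise losses by subtracting the first-order conditions of the whole risk at two misordered instances. Our Lemma 1 is a quantitative form of that argument for censored, listwise losses. The gradient in our setting is the conditional mean of the martingale residual (Therneau et al., 1990). Lemma 4 is related to the use of row sums under strong stochastic transitivity (Chatterjee and Mukherjee, 2019).

### 1.3 Organization

Section 2 introduces the setting. Section 3 establishes consistency, Section 4 gives the regret bounds, and Section 5 shows that they are tight. Section 6 contains the proofs, and Section 7 concludes.

## 2 Preliminaries

An individual has a covariate $X$, an event time $T\in(0,\infty)$ and a censoring time $U\in[0,\infty]$. We observe $X$, $Y=T\wedge U$ and $\delta=I[T\le U]$. Throughout, $U$ is independent of $(X,T)$, and each conditional distribution function $F_x(t)=\Pr[T\le t\mid X=x]$ is continuous. We write
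$$S_x=1-F_x,\qquad \bar F=E[F_X],\qquad G(t)=\Pr[U\ge t].$$
Primes on random variables denote an independent copy.

**Definition 1.** We say that $x$ is *riskier* than $x'$, and $x'$ is *safer* than $x$, if $F_x\ge F_{x'}$ everywhere. A distribution is *ordered* if, of any two covariates, one is riskier than the other. It is *hazard-ordered* if, in addition, $S_x/S_{x'}$ is non-increasing on $\{S_{x'}>0\}$ whenever $x$ is riskier than $x'$.

For example, a distribution is ordered if $T$ is a function of a scalar index of $X$ and independent noise, and is monotone in the index. Proportional odds and additive hazards models are hazard-ordered.

A *score* is a bounded measurable function $f$ of the covariate. Let $p=\Pr[\delta=1,Y<Y']$, and assume $p>0$. Without censoring, $p=1/2$. The concordance index is
$$\mathrm{CI}(f)=E\big[I[f(X)>f(X')]+\tfrac12I[f(X)=f(X')]\;\big|\;\delta=1,\,Y<Y'\big],$$
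and the regret is $\mathrm{Reg}(f)=\sup_g\mathrm{CI}(g)-\mathrm{CI}(f)$.

Let $x$ be riskier than $x'$, and put $\Delta=F_x-F_{x'}$ and $W=U\wedge U'$. The probability that $x$ is seen to fail first, minus the same probability for $x'$, is
$$\Gamma(x,x')=E\int_0^W(S_{x'}\,dF_x-S_x\,dF_{x'}).$$
The integrand equals $\Delta\,dF_y+S_y\,d\Delta$ for either choice of $y\in\{x,x'\}$. Integration by parts therefore gives
$$\Gamma(x,x')=E\Big[2\int_0^W\Delta\,dF_y+S_y(W)\Delta(W)\Big]\ge0.\tag{1}$$
Hence, for an ordered distribution, the score $E[e^{-T}\mid X=x]$ is optimal, and
$$p\,\mathrm{Reg}(f)=E\Big[\Gamma(X,X')\,I[F_X\ge F_{X'}]\big(I[f(X)<f(X')]+\tfrac12I[f(X)=f(X')]\big)\Big].\tag{2}$$
We call $(x,x')$ an *inversion* if $x$ is riskier than $x'$ and $f(x)\le f(x')$. Only inversions contribute to (2).

For a batch of $k\ge2$ independent individuals, the expected negative partial log-likelihood per individual is
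$$R_k(f)=E\Big[\delta_1\Big(\ln\sum_{j=1}^kI[Y_j\ge Y_1]e^{f(X_j)}-f(X_1)\Big)\Big].$$
Up to a term that does not depend on $f$, its limit as $k\to\infty$ is
$$R_\infty(f)=E\big[\delta(\ln Z(Y)-f(X))\big],\qquad Z(t)=E\big[I[Y\ge t]e^{f(X)}\big].$$
Let $R_k^*$ be the infimum of $R_k$ over all scores. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ denote positive constants depending only on $k$. Their values may change between occurrences.

## 3 Concordance Consistency

**Definition 2.** The risk $R_k$ is *consistent* for a distribution if $R_k(f_n)-R_k^*\to0$ implies $\mathrm{Reg}(f_n)\to0$ for every sequence of scores.

### 3.1 Inconsistency for Crossing Survival Curves

Some assumption on the survival curves is needed. The next example is a form of the classical disagreement between the log-rank and Wilcoxon statistics.

**Proposition 1.** There is an uncensored distribution with two covariate values for which $R_\infty$ is inconsistent.

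*Proof.* Let $x_1,x_2$ be equally likely. Type $x_1$ fails uniformly in $(1,2)$. Type $x_2$ fails uniformly in $(0,1)$ with probability $0.6$, and uniformly in $(2,3)$ otherwise. Optimal concordance requires $f(x_2)>f(x_1)$.

The risk is a convex function of $f(x_1)-f(x_2)$ and is bounded below. Its derivative at zero is
$$-\tfrac12-\int_{0.2}^{0.7}\ln u\,du=0.2\ln0.2-0.7\ln0.7<0.$$
Thus every score with sufficiently small excess risk has $f(x_1)>f(x_2)$. ∎

### 3.2 Consistency for Ordered Distributions

Under misspecification, the minimizer of $R_k$ generally has no closed form, and we work with the gradient instead.

Fix a score $f$ and a finite $k$. Place an individual with score $a$, event time $t$ and censoring time $U_1$ in a batch with random individuals $2,\dots,k$. Put $\Sigma_i(t)=\sum_{l=i}^kI[Y_l\ge t]e^{f(X_l)}$. The martingale residual of this individual is
$$\rho_a(t)=I[t\le U_1]\Big(1-\frac{e^a}{e^a+\Sigma_2(t)}\Big)-\sum_{j=2}^k\delta_jI[Y_j\le t\wedge U_1]\frac{e^a}{e^a+\Sigma_2(Y_j)}.\tag{3}$$
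Define
$$\varphi_a(t)=E\rho_a(t),\qquad w(a,t)=(k-1)E\frac{e^a}{e^a+\Sigma_3(t)},\qquad r(a,t)=E\frac{\Sigma_2(t)}{e^a+\Sigma_2(t)}.$$
For $k=\infty$, define instead
$$w(a,t)=\frac{e^a}{Z(t)},\qquad r(a,t)=1,\qquad \varphi_a(t)=G(t)-\int_0^tw(a,\cdot)\,G^2\,d\bar F.$$
In both cases, let
$$m(F,a)=\int\varphi_a\,dF,\qquad M(x)=m(F_x,f(x)),$$
and define a measure on $[0,\infty)$ by
$$\nu_a(dt)=w(a,t)G(t)^2\,d\bar F(t)+r(a,t)\Pr[U\in dt].$$
The function $-M$ is the gradient of $R_k$ at $f$ (Lemma 2). It is integrable, and we ignore the null set on which it may be infinite.

**Lemma 1.** The function $m(F,a)$ is non-increasing in $a$. If $x$ is riskier than $x'$, then
$$m(F_x,a)-m(F_{x'},a)\ge\int\Delta\,d\nu_a,\tag{4}$$
with equality when there is no censoring. Consequently, every inversion $(x,x')$ satisfies
$$M(x)-M(x')\ge\int\Delta\,d\nu_a\quad\text{for all }a\in[f(x),f(x')],\tag{5}$$
$$M(x)-M(x')\ge m(F_{x'},f(x))-m(F_{x'},f(x')).\tag{6}$$

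*Proof.* Monotonicity in $a$ holds term by term. For $k=\infty$, we have $\varphi_a(t)=1-\nu_a([0,t))$, so
$$m(F_x,a)=1-\int S_x\,d\nu_a.\tag{7}$$
This gives (4) with equality.

For finite $k$, the function $\rho_a$ is a non-increasing step function of $t$. Hence $\int\rho_a\,d(F_x-F_{x'})$ is the sum, over its jumps, of the jump size times the value of $\Delta$ there. Two kinds of jump give $\nu_a$:

- At an observed failure $Y_2<U_1$, the two terms of (3) together fall by $e^a/(e^a+\Sigma_3(Y_2))$. The same holds symmetrically for individuals $3,\dots,k$.
- At $U_1$, the first term falls by $\Sigma_2(U_1)/(e^a+\Sigma_2(U_1))$.

Taking expectations gives (4). All other jumps are caused by censoring, which proves the equality case. Finally, (5) and (6) follow from (4) and monotonicity in $a$. ∎

Lemma 1 shows that an inversion forces a nonzero gradient. This leads to our first main result, which follows from Theorem 2 below.

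**Theorem 1.** For every $k\in\{2,3,\dots,\infty\}$, the risk $R_k$ is consistent for every ordered distribution.

## 4 Regret Bounds

### 4.1 Regret Bounds for Ordered Distributions

Let $\psi_k$ be the rate in the table of Section 1.1.

**Theorem 2.** Let the distribution be ordered, $k\in\{2,3,\dots,\infty\}$ and $0<\varepsilon\le1/e$. Every score with $R_k(f)-R_k^*\le\varepsilon$ satisfies
$$\mathrm{Reg}(f)\le\frac{C_k}{p}\,\psi_k(\varepsilon).$$

The proof is given in Sections 6.2 and 6.3. The constant does not depend on the distribution or on the range of $f$, and the infimum $R_k^*$ need not be attained.

The dependence on $k$ comes from the weight $w$. For $k=2$ we have $w=1$, so the gradient sees differences between survival curves at all times. For larger $k$, the weight is small while individuals with much higher scores remain at risk. Early differences between low-risk individuals are then almost invisible.

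### 4.2 Regret Bounds for Hazard-Ordered Distributions

If the hazards do not cross, an early difference in survival persists until it becomes visible. This gives a much stronger bound.

**Theorem 3.** For every hazard-ordered distribution and every score,
$$\mathrm{Reg}(f)\le\frac{32}{p}\,E|M(X)|\le\frac{46}{p}\sqrt{R_\infty(f)-R_\infty^*},$$
where $M$ is defined with $k=\infty$.

The proof is given in Section 6.4. For $k=\infty$, both theorems use the excess risk only to bound $E|M(X)|$. They therefore also give regret bounds in terms of the mean residual, which remain meaningful if $R_\infty^*=-\infty$.

## 5 Tightness of the Regret Bounds

**Theorem 4.** Let $k\in\{2,3,\dots,\infty\}$, and let $\varepsilon>0$ be sufficiently small in terms of $k$. There are an ordered, uncensored distribution on a finite covariate space and a score $f$ such that
$$R_k(f)-R_k^*\le\varepsilon\qquad\text{and}\qquad\mathrm{Reg}(f)\ge c_k\psi_k(\varepsilon).$$

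The proof is given in Section 6.5, which also shows that the square root in Theorem 3 is tight. Theorem 4 concerns the worst near-minimizer. The next result shows that the usual estimator can be just as poor.

**Theorem 5.** For every sufficiently large $N$, there is an ordered, uncensored distribution with $\lceil3\ln N\rceil+2$ covariate values that has the following property. With probability at least $1/5$, the partial likelihood of $N$ independent observations has a maximizer over all scores, and every maximizer $\hat f$ satisfies
$$\mathrm{Reg}(\hat f)\ge\frac{c}{\ln^2N}.$$

The proof is given in Section 6.6. These distributions are statistically easy. With $d$ covariate values there are at most $d^d$ rankings, so Hoeffding's inequality for U-statistics and a union bound apply. They show that maximizing the empirical concordance has expected regret $O(\sqrt{\ln N\ln\ln N/N})$.

## 6 Proofs

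### 6.1 Auxiliary Lemmas

Given an observed failure of $X=X_1$, let $\tilde X$ be the covariate of an individual drawn from the risk set with probability proportional to $e^f$. For $k=\infty$, its law given $Y=t$ has density $e^{f(x)}G(t)S_x(t)/Z(t)$ with respect to the law of $X$.

We also define the smoothed rank
$$s(x)=E\min\{1,e^{f(x)-f(X)}\}.$$
It is non-decreasing in $f(x)$ and is at least $\Pr[f(X)\le f(x)]$. Hence $\Pr[s(X)\le u]\le u$.

**Lemma 2.** For every bounded $g$,
$$E[Mg]=E\big[\delta\,(g(X)-g(\tilde X))\big],\tag{8}$$
$$R_k(f+g)\le R_k(f)-E[Mg]+(\sup g-\inf g)^2/8.\tag{9}$$
In particular, $E|M|\le\sqrt{2(R_k(f)-R_k^*)}$. If $k$ is finite and $|g|\le1$, then also
$$R_k(f+g)\le R_k(f)-E[Mg]+8k^2E[sg^2].\tag{10}$$

*Proof.* For finite $k$, (8) follows from (3) by exchangeability of the batch. For $k=\infty$, it follows from Fubini's theorem.

The change in loss at one failure is $\ln E[e^{g(\tilde X)}]-g(X)$, where the expectation is conditional on the risk set. Hoeffding's lemma gives (9). Taking $g=E|M|\cdot\operatorname{sgn}M$ gives the bound on $E|M|$.

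For (10), let $\pi$ be the selection probabilities in the risk set under $f+\theta g$, where $0\le\theta\le1$. The second derivative of the loss in $\theta$ is
$$\sum_{i<j}\pi_i\pi_j(g(X_i)-g(X_j))^2.$$
We have $\pi_i\pi_j\le e^2e^{-|f(X_i)-f(X_j)|}$ and $Ee^{-|f(x)-f(X)|}\le s(x)$. The expected second derivative is thus at most $2e^2k^2E[sg^2]$, and Taylor's formula gives (10). ∎

**Lemma 3.** If $x$ is riskier than $x'$, $y\in\{x,x'\}$ and $\tau\ge0$, then
$$\Gamma(x,x')\le2\int\Delta G^2\,dF_y+2E[(GS_y\Delta)(U)],\tag{11}$$
$$\int_0^\tau\Delta G^2\,dF_y\le\tfrac12E[F_x(W\wedge\tau)^2],\qquad \Gamma(x,x')\ge E[\Delta(W\wedge\tau)^2].\tag{12}$$

*Proof.* We have $\Pr[W\ge t]=G(t)^2$ and $\Pr[W\in dt]\le2G(t)\Pr[U\in dt]$. So (1) gives (11).

For any $v$, we have $\int_0^v\Delta\,dF_y\le F_x(v)^2/2$. To see this, use $\Delta\le F_x$ when $y=x$, and $\Delta\le F_x(v)-F_{x'}$ when $y=x'$. This gives the first part of (12).

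For $t\le v$, we have
$$2\int_t^v\Delta\,dF_{x'}\ge2\int_t^v(F_x(t)-F_{x'})_+\,dF_{x'}=\Delta(t)^2-(F_x(t)-F_{x'}(v))_+^2.$$
Moreover, $S_{x'}(v)\Delta(v)\ge\Delta(v)^2\ge(F_x(t)-F_{x'}(v))_+^2$. Take $v=W$ and $t=W\wedge\tau$, and apply (1). ∎

The next lemma turns bounds for single pairs into a bound for their average.

**Lemma 4.** Let the distribution be ordered. Fix a covariate $z$ and a measurable set $J$ of covariates that are all riskier than $z$ or all safer than $z$. Put $\Delta_y=|F_y-F_z|$.

(a) If $\nu$ is a measure with $\int\Delta_y\,d\nu\le\theta$ for all $y\in J$, then $\int\sup_{y\in J}\Delta_y\,d\nu\le\theta$.

(b) If $B$ is a Borel set with $\int_B\Delta_yG^2\,d\bar F\le\theta$ for all $y\in J$, then
$$E\Big[I[X\in J]\int_B\Delta_XG^2\,dF_X\Big]\le\theta.$$

*Proof.* The functions $\Delta_y$ are continuous, so a countable subfamily has the same supremum. They are also totally ordered, so the running maxima of this subfamily belong to it. Monotone convergence gives (a). For (b), bound $\Delta_X$ by the supremum, use $E[dF_X]=d\bar F$, and apply (a). ∎

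In an inversion $(x,x')$, call the member with the larger value of $|M|$ the *owner* $z$, and call the other member the *partner* $y$. Ties are resolved in favor of $x$. The left sides of (5) and (6) are then at most $2|M(z)|$. By (2) and (11),
$$p\,\mathrm{Reg}(f)\le2D_1+2D_2,\tag{13}$$
where
$$D_1=E\Big[I[\text{inversion}]\int\Delta G^2\,dF_y\Big],\qquad D_2=E\big[I[\text{inversion}]\,(GS_y\Delta)(U)\big].$$
To bound these terms, we fix the owner and average over its partners. Lemma 4 is applied separately to the riskier and the safer partners.

We will also use an elementary inequality. If $b\le a$ and $e^b\le\Sigma\le ke^a$, then
$$\frac{e^a}{e^a+\Sigma}-\frac{e^b}{e^b+\Sigma}=(1-e^{b-a})\,\frac{e^a}{e^a+\Sigma}\cdot\frac{\Sigma}{e^b+\Sigma}\ge\frac{1-e^{b-a}}{2(k+1)}.\tag{14}$$

### 6.2 Proof of Theorem 2 for the Full Partial Likelihood

Put $\eta=E|M|\le\sqrt{2\varepsilon}$. We first control the failures that occur while the weight $w$ is exponentially small.

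**Lemma 5.** Let $L\ge2$ and $\zeta(x)=\Pr[\delta=1,\ \ln Z(Y)>f(x)+L+1\mid X=x]$. Then
$$E\big[\zeta(X)\zeta(X')\,I[|f(X)-f(X')|\le1]\big]\le144/L^2+28\eta.$$

*Proof.* For $a\in\mathbb R$, define
$$\Phi_+(a)=\Pr[\delta=1,\ f(X)\le a<f(\tilde X)],\qquad \Phi_-(a)=\Pr[\delta=1,\ f(\tilde X)\le a<f(X)].$$
Applying (8) to $g=I[f\le a]$ gives $\Phi_+\le\Phi_-+\eta$.

We claim that $\int\Phi_-(a)\,da\le3$. For integers $j\ge0$, let $I_j=(a+j,a+j+1]$, and put
$$b(a)=E\big[e^{f(X)-a}I[f(X)\le a]\big],\qquad b_j(a)=\Pr[f(X)\in I_j],\qquad H_j(t)=\Pr[Y\ge t,\ f(X)\in I_j].$$
Given a failure at time $t$, the probability that $f(\tilde X)\le a$ is at most
$$\frac{b(a)}{b(a)+e^jH_j(t)}\le\frac12\sqrt{\frac{b(a)}{e^jH_j(t)}}.$$
Since $\Pr[f(X)\in I_j,\ H_j(Y)\le h]\le h$, we have
$$E\big[I[f(X)\in I_j]\,H_j(Y)^{-1/2}\big]\le\int_0^{b_j(a)}h^{-1/2}\,dh=2\sqrt{b_j(a)}.$$
Therefore $\Phi_-(a)\le\sum_je^{-j/2}\sqrt{b(a)b_j(a)}$. Both $b$ and $b_j$ have integral one, so the Cauchy–Schwarz inequality gives $\int\Phi_-\le\sum_je^{-j/2}\le3$, as claimed.

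Now put $\beta(a)=E[\zeta(X)I[a-L\le f(X)\le a]]$. A failure counted by $\beta(a)$ has $\ln Z(Y)>a+1$. It therefore has $f(\tilde X)\le a$ with conditional probability at most $e^a/Z(Y)\le1/2$. Hence
$$\beta\le2\Phi_+\le2\Phi_-+2\eta.$$
An interval of length $L$ containing $a$ meets $[a-L/2,a+L/2]$ in length at least $L/2$. Thus
$$\frac L2\,\beta(a)\le\int_{a-L/2}^{a+L/2}\beta\le6+2\eta L,$$
and $\sup\beta\le12/L+4\eta$. Since $\int\beta\le L$, we obtain
$$\int\beta^2\le\int\beta\,(2\Phi_-+2\eta)\le72/L+24\eta+2\eta L.$$
On the other hand,
$$\int\beta^2=E\big[\zeta(X)\zeta(X')(L-|f(X)-f(X')|)_+\big].$$
Dividing by $L-1\ge L/2$ completes the proof. ∎

Set $L=\frac18\ln(1/\varepsilon)$ and $\theta=\varepsilon^{1/4}$. We may assume $L\ge2$, since the theorem is otherwise trivial. We divide the inversions in (2) into three classes.

*Large residuals.* Inversions with $\max(|M(x)|,|M(x')|)>\theta$ contribute at most $2\eta/\theta$, by Markov's inequality and $\Gamma\le1$. In the other two classes, both residuals are at most $\theta$ in absolute value.

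*Distant scores.* Suppose $f(x')>f(x)+1$. Write $M=d-h$, where
$$d(x)=\int G\,dF_x,\qquad h(x)=e^{f(x)}\int\frac{S_xG^2}{Z}\,d\bar F.$$
Then $d(x')\le d(x)$ and $h(x')\ge e\,h(x)$. Hence $d(x)-M(x')\ge e(d(x)-M(x))$, which gives
$$\Gamma(x,x')\le d(x)\le\frac{e+1}{e-1}\,\theta\le3\theta.$$

*Close scores.* Suppose $f(x')\le f(x)+1$, and use (11) with $y=x'$. Its last term is at most $4\theta$ by (5). To bound the integral, fix $x$ and put $B=\{t:\ln Z(t)\le f(x)+L+2\}$.

On $B$ we have $w(f(x),t)\ge e^{-L-2}$. By (5) and Lemma 4(b), the integral over $B$, averaged over $x'$, is at most $2\theta e^{L+2}$.

The complement of $B$ is an initial interval, because $Z$ is non-increasing. For $t\notin B$,
$$G(t)\Delta(t)\le\int_0^tG\,dF_x\le\zeta(x).$$
Also $\int_{B^c}G\,dF_{x'}\le\zeta(x')$, since $f(x')\le f(x)+1$. The integral over $B^c$ is thus at most $\zeta(x)\zeta(x')$, and Lemma 5 applies.

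Adding the three classes gives
$$p\,\mathrm{Reg}(f)\le C\big(\eta/\theta+\theta e^L+L^{-2}\big)\le C/\ln^2(1/\varepsilon).\qquad∎$$

### 6.3 Proof of Theorem 2 for Finite Batches

We first bound the weights from below. Put $\xi_l=\min\{1,e^{a-f(X_l)}\}$ if $Y_l\ge t$, and $\xi_l=1$ otherwise. Then
$$\frac{(k-1)e^a}{e^a+\Sigma_3(t)}\ge\prod_{l=3}^k\xi_l.$$
Let $P_a(t)=\Pr[T>t,\ f(X)>a]$. By independence, for $a=f(z)$,
$$w(a,t)\ge\max\{s(z),\ \bar F(t),\ 1-P_a(t)\}^{k-2}.\tag{15}$$
Keeping only one individual in $\Sigma_2$ gives
$$r(a,t)\ge G(t)\,E\frac{S_X(t)}{1+e^{a-f(X)}}.\tag{16}$$

**Step 1: $D_2\le C_kE|M|$.** Fix an owner $z$, and put $a=f(z)$ and $\theta=2|M(z)|$.

First consider partners with $f(y)\ge a-1$. By (16),
$$G(t)\,E\big[S_X(t)I[f(X)\ge a-1]\big]\le4r(a,t).$$
So (5) and Lemma 4(a), applied on both sides of $z$, bound their total contribution by $8\theta$.

Now let $f(y)<a-1$. Then $y$ is riskier than $z$, so $S_y\le S_z$. Let $t_0$ be the first time at which $P_a\le1/2$. If $t_0>0$, let $t_1$ be the first time at which $P_a\le1/4$. If $t_0=0$, let $t_1=0$.

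For $0<u\le t_1$, (16) gives $r(a,u)\ge G(u)/8$. By (5),
$$E\big[(GS_y\Delta)(U)\,I[U\le t_1]\big]\le8\theta.$$
Next, there is $t_*\in[t_0,t_1]$ with $G(t_*)^2\Delta(t_*)\le2^k\theta$. For $t_0=0$, this holds because $\Delta(0)=0$. For $t_0>0$, it follows from (5) and (15), since $[t_0,t_1]$ has $\bar F$-mass at least $1/4$. For $u>t_1$ we have $\Delta(u)\le\Delta(t_*)+F_y(u)-F_y(t_0)$. Therefore
$$E\big[(GS_y\Delta)(U)\,I[U>t_1]\big]\le2^k\theta+\int_{t_0}^\infty G^2S_z\,dF_y.$$

It remains to average the last integral. Let $b<a-1$ be the score of any such partner. By (6), $m(F_z,b)-m(F_z,a)\le\theta$. Every term of (3) contributes non-negatively to this difference. Keep only the term $j=2$, on the event that

- $t_0<Y_2\le Y_1$, $\delta_2=1$ and $b\le f(X_2)\le a$;
- each $l\ge3$ has $T_l\le t_0$ or $f(X_l)\le a$.

The second condition has probability at least $2^{2-k}$ and is independent of the first. On this event, (14) applies. Hence
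$$E\Big[I[b\le f(X)\le a]\int_{t_0}^\infty G^2S_z\,dF_X\Big]\le C_k\theta.$$
Take $b$ to be the smallest partner score, or let it decrease to the infimum if there is no smallest one. This covers all the remaining partners. Averaging over $z$ completes Step 1.

**Step 2: bounding $D_1$.** Put $n=\varepsilon^{1/(2k+2)}$. We may assume $n\le1/4$. Choose $\tau$ with $\bar F(\tau)=n$, and define
$$Q=E\frac{|M(X)|}{\max\{s(X),n\}^{k-2}}\ \ge\ E|M|.$$
Apply (5) and (15) with $a=f(x')$, noting that $s(z)\le s(x')$. This gives
$$\int_B\Delta G^2\,d\bar F\le\frac{2|M(z)|}{\max\{s(z),n\}^{k-2}},$$
where $B=[0,\infty)$ if $s(x')>n$, and $B=[\tau,\infty)$ if $s(x')\le n$. By Lemma 4(b), these two parts of $D_1$ are each at most $4Q$. Together with (11) and Step 1, this also gives
$$E\big[\Gamma(X,X')\,I[\text{inversion},\ s(X')>n]\big]\le C_kQ.\tag{17}$$

The rest of $D_1$ comes from times before $\tau$ and inversions with $s(x)\le s(x')\le n$. Put $\chi(x)=E[F_x(W\wedge\tau)^2]$. By (12) and $\Pr[s(X')\le n]\le n$, this part is at most
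$$\frac n2\,E\big[\chi(X)I[s(X)\le n]\big].$$

The set $J=\{x':s(x')>n,\ F_{x'}(\tau)\le4n\}$ has probability at least $1-n-1/4\ge1/2$. Suppose $s(x)\le n$. If $F_x(\tau)\le4n$, then $\chi(x)\le16n^2$. Otherwise, $(x,x')$ is an inversion for every $x'\in J$, and $F_x\le\Delta+4n$ on $[0,\tau]$. In that case (12) gives
$$\chi(x)\le2\Gamma(x,x')+32n^2.$$
Averaging over $x'\in J$ and over $x$, and using (17), we get $E[\chi(X)I[s(X)\le n]]\le32n^3+C_kQ$. Hence (13) yields
$$p\,\mathrm{Reg}(f)\le C_k(Q+n^4).\tag{18}$$

**Step 3: bounding $Q$.** Since $s\le1$ and $\Pr[s(X)\le u]\le u$,
$$E\frac{s}{\max\{s,n\}^{2k-4}}\le V:=\begin{cases}1&k=2,\\ 1+\ln(1/n)&k=3,\\ 2n^{6-2k}&k\ge4.\end{cases}$$
For $k\ge3$, this follows by comparison with $\int_0^1\max\{u,n\}^{5-2k}\,du$.

Put $\lambda=\sqrt{\varepsilon/V}$ and $g=\lambda\operatorname{sgn}(M)/\max\{s,n\}^{k-2}$. Since $\lambda\le n^{k+1}$, we have $|g|\le1$. So (10) gives $\lambda Q\le\varepsilon+8k^2\lambda^2V$, that is,
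$$Q\le(1+8k^2)\sqrt{\varepsilon V}.$$
Both $\sqrt{\varepsilon V}$ and $n^4=\varepsilon^{2/(k+1)}$ are at most $C_k\psi_k(\varepsilon)$. The theorem follows from (18). ∎

### 6.4 Proof of Theorem 3

Fix an owner $z$, and put $a=f(z)$ and $\theta=2|M(z)|$. Since $r=1$, (5) bounds its contribution to $D_2$ by $\theta$.

Let $B=\{t:Z(t)\le2e^a\}$. On $B$ we have $w(a,t)\ge1/2$. By (5) and Lemma 4(b), times in $B$ contribute at most $4\theta$ to $D_1$.

Now take $t\notin B$. The function $Z/G=E[e^{f(X)}S_X]$ is non-increasing, so $G(v)^2/Z(v)\le G(t)/Z(t)$ for $v\le t$. Hence
$$\varphi_a(t)\ge G(t)\big(1-e^a/Z(t)\big)\ge G(t)/2.$$
By hazard ordering, $\Delta/S_{x'}$ is non-decreasing. Thus $\Delta(v)\ge\Delta(t)S_{x'}(v)\ge\Delta(t)S_z(v)$ for $v\ge t$. Using (5) and (7),
$$\theta\ge\Delta(t)\int_{[t,\infty)}S_z\,d\nu_a\ge\Delta(t)\big(\varphi_a(t)-M(z)\big)\ge\frac{G(t)\Delta(t)}2-\frac\theta2.$$
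So $G\Delta\le3\theta$ outside $B$, and these times contribute at most $3\theta$ to $D_1$.

Averaging over $z$ gives $D_1+D_2\le16E|M|$. The theorem follows from (13) and Lemma 2. ∎

### 6.5 Proof of Theorem 4

**The case $k=2$.** Take two equally likely types with exponential event times of rates $1$ and $e^h$. The log rate has $M=0$, so it minimizes the convex risk. By (9), the zero score has excess risk at most $h^2/8$. By (2), its regret is $\frac14\tanh(h/2)$. Take $h=\sqrt{8\varepsilon}$. The same example applies to $k=\infty$ and shows that Theorem 3 is tight.

**A common construction.** Take groups $0,\dots,K$ with probabilities $\mu_0,\dots,\mu_K$. Fix $0<q\le1/2$ and numbers $q_j\in[0,q]$. Divide time into consecutive intervals in the order
$$E_K,\dots,E_1,E_0,\ L_K,\dots,L_1,L_0.$$
A member of group $j$ fails *early*, in $E_j$, with probability $q$. Otherwise it fails *late*, uniformly in $L_j$.

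Group $j$ consists of two equally likely types $u_j$ and $v_j$, which are the covariate values. Both types put mass $q-q_j$ uniformly on the first third of $E_j$. The remaining mass $q_j$ is uniform on the second third for $u_j$, and on the last third for $v_j$. If $q_j=0$, we identify the two types.

This distribution is ordered, with risk decreasing along $u_K,v_K,\dots,u_0,v_0$. By (1), $\Gamma(u_j,v_j)=q_j^2$.

Each type can fail while any other type is at risk, so the risk tends to infinity with $\max f-\min f$. Since it is invariant under adding constants, it has a minimizer $f$, at which $M=0$. Here $m(F,a)$ is strictly decreasing in $a$, so (6) shows that $f$ is non-increasing along the above list.

Put $d_j=f(u_j)-f(v_j)\ge0$, and let $f^\circ$ be obtained by lowering each $f(u_j)$ by $d_j$. By (2),
$$\mathrm{Reg}(f^\circ)\ge\tfrac14\sum_j\mu_j^2q_j^2.\tag{19}$$

We record two consequences of $M=0$. First, a member of groups $0,\dots,j$ can fail while a higher group is at risk only by failing early. So (8) gives
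$$\Pr[\mathrm{group}(\tilde X)\le j<\mathrm{group}(X)]=\Pr[\mathrm{group}(X)\le j<\mathrm{group}(\tilde X)]\le q\sum_{i\le j}\mu_i.\tag{20}$$
Second, $F_{u_j}-F_{v_j}$ is at most $q_j$ and is supported on a set of $\bar F$-mass $\mu_jq_j$. The equality case of (4) gives
$$m(F_{v_j},f(v_j))-m(F_{v_j},f(u_j))\le\mu_jq_j^2\sup_{t\in E_j}w(f(u_j),t).\tag{21}$$

**The case $k=\infty$.** Let $K\ge2$, and choose
$$\mu_0=\tfrac12,\quad q_0=q=\frac1{128K},\qquad \mu_j=\frac1{2K},\quad q_j=0\quad(j\ge1).$$
The late failures of each group $j\ge1$ have mass between $1/(4K)$ and $1/K$. Those of $u_0$ have mass at least $1/(4K)$.

For $0\le j<K$, put $\lambda_j=e^{f(u_j)-f(u_{j+1})}$. At a late failure in group $j+1$, the draw $\tilde X$ lies in a lower group with probability at least $\lambda_j/(4+\lambda_j)$. By (20),
$$\frac1{4K}\cdot\frac{\lambda_j}{4+\lambda_j}\le2q.\tag{22}$$
The factor $2$ is not needed here, and is kept for Section 6.6. It follows that $\lambda_j\le4/15<1/e$, and so $f(u_K)-f(u_0)\ge K$.

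Group $K$ has mass at least $1/(4K)$ at risk throughout $E_0$. Hence $w(f(u_0),t)\le4Ke^{-K}$ there. By (7), the left side of (21) for $j=0$ equals $e^{d_0}-1$. Therefore
$$d_0\le2Kq^2e^{-K}\le e^{-K}.$$
By (9), the excess risk of $f^\circ$ is at most $e^{-2K}$. By (19), its regret is at least $c/K^2$. Take $K=\lceil\frac12\ln(1/\varepsilon)\rceil$.

**The case $3\le k<\infty$.** Put $n=2^{-K}$ and $n_j=2^jn$, and choose
$$\mu_0=n,\qquad \mu_j=n_j/2\quad(j\ge1),\qquad q=\frac{n}{8k4^k}.$$
Groups $0,\dots,j$ have total mass $n_j$, and every group has mass at most $1/2$.

*Gaps between groups.* Consider the event that individual $1$ has type $v_{j+1}$ and fails late, individual $2$ has type $u_j$ and fails late, and nobody else belongs to group $j+1$. Its probability is at least $(n_j/4)(n_j/8)2^{2-k}$.

On this event, all scores in the risk set of individual $1$ are at most $f(v_{j+1})$. So individual $2$ is drawn with probability at least $e^{f(u_j)-f(v_{j+1})}/k$. By (20),
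$$e^{f(u_j)-f(v_{j+1})}\le8k2^kq/n_j\le2^{-k}.$$
Thus $e^{f(u_j)-f(x)}\le2^{-k(i-j)}$ for every $x$ in a group $i>j$. In particular,
$$s(u_j)\le n_j+\sum_{i>j}n_i2^{-k(i-j)}\le2n_j.\tag{23}$$

*Early weights.* At an early time, the probability that none of $k-2$ individuals is both at risk and in a group above $i$ is at most $(n_i+q)^{k-2}$. Splitting according to the highest group at risk gives, for $t\in E_j$,
$$w(f(u_j),t)\le(k-1)\sum_{i\ge j}2^{-k(i-j)}(2n_i)^{k-2}\le C_kn_j^{k-2}.$$

*Gaps within groups.* To bound the left side of (21) from below, keep only the first term of (3). Restrict it to the event that individual $1$ fails late and individual $2$ has type $v_j$ and fails later still. This event has probability at least $\mu_j/16$, and (14) applies on it with $b=f(v_j)$ and $a=f(u_j)$. Hence
$$1-e^{-d_j}\le C_kn_j^{k-2}q_j^2.$$
For large $K$, this gives $d_j\le C_kn_j^{k-2}q_j^2\le1$. Combining (10), (23) and (19), we obtain
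$$R_k(f^\circ)-R_k^*\le C_k\sum_jn_j^{2k-2}q_j^4,\qquad \mathrm{Reg}(f^\circ)\ge\frac1{16}\sum_jn_j^2q_j^2.$$

For $k\ge4$, take $q_0=q$ and $q_j=0$ for $j\ge1$. The excess risk is at most $C_kn^{2k+2}$, and the regret is at least $c_kn^4$.

For $k=3$, take $q_j=2^{-j}q$. The excess risk is at most $C(K+1)n^8$, and the regret is at least $c(K+1)n^4$.

In each case, choose the smallest admissible $K$ for which the excess risk bound is at most $\varepsilon$. That bound is then at least $c_k\varepsilon$, and $K\ge c_k\ln(1/\varepsilon)$. The regret is therefore at least $c_k\psi_k(\varepsilon)$. ∎

### 6.6 Proof of Theorem 5

Use the distribution constructed for $k=\infty$ in Section 6.5, with $K=\lceil3\ln N\rceil$. By Chernoff's bound, the following hold with probability $1-o(1)$:

1. Every group has an early failure and at least $N/(4K)$ late failures. Every group $j\ge1$ has at most $N/K$ late failures. There are at most $2qN$ early failures in total.
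2. Each of $u_0$ and $v_0$ has an early failure and a late failure.

When both hold, each type fails while every other type is at risk, so the sample partial likelihood has a maximizer.

Condition on the numbers of early and late failures in every group, and assume that they satisfy item 1. Let $\bar f$ maximize the sample partial likelihood subject to $\bar f(u_0)=\bar f(v_0)$. This constrained problem depends only on the conditioned counts.

The first-order conditions for $\bar f$ give the sample version of the identity in (20). Its right side is at most the fraction of early failures. So (22) holds for $\bar f$, and $\bar f(u_K)-\bar f(u_0)\ge K$.

List the members of group $0$ in order of failure. Let $\rho_i$ be their martingale residuals at $\bar f$, which are determined by the counts. Put $\sigma_i=1$ for type $u_0$ and $\sigma_i=-1$ for type $v_0$. The derivative of the partial log-likelihood at $\bar f$, in the direction $I[x=u_0]-I[x=v_0]$, is
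$$\Lambda=\sum_i\sigma_i\rho_i.$$

A member of group $K$ is at risk at all early times. Hence every early failure in group $0$ has $|1-\rho_i|\le Ne^{-K}$. It follows that $\Lambda$ differs by at most $N^2e^{-K}<1/2$ from
$$\Xi=\sum_{i\text{ early}}\sigma_i+\sum_{i\text{ late}}\sigma_i\rho_i.$$

The first sum is distributed as a nonempty sum of independent uniform signs. The signs in the second sum are independent and uniform, and are independent of the first sum. So $\Xi$ is symmetric. The first sum lies on a lattice of spacing two and has no atom larger than $1/2$, so $\Pr[|\Xi|\le1/2]\le1/2$. Therefore $\Lambda<0$ with conditional probability at least $1/4$.

When $\Lambda<0$, every unconstrained maximizer $\hat f$ has strictly larger likelihood than $\bar f$. The gradient at $\bar f$ vanishes along the constrained subspace, so concavity gives
$$\tfrac12\big(\hat f(u_0)-\hat f(v_0)\big)\Lambda>0.$$
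Thus $\hat f(u_0)<\hat f(v_0)$, and (2) gives $\mathrm{Reg}(\hat f)\ge q^2/8\ge c/\ln^2N$. All of this happens with probability at least $1/4-o(1)$. ∎

## 7 Conclusion and Open Problems

The Cox partial likelihood does not need proportional hazards to be consistent for the concordance index. Non-crossing survival curves and independent censoring suffice. Its quantitative guarantee, however, weakens as the batch grows, from a square-root bound for pairs to a logarithmic bound for the full risk set. All these rates are tight, and Cox's estimator itself can suffer the logarithmic rate. When the hazards do not cross, the full partial likelihood has a square-root bound.

Several questions remain. Our constants depend on $k$, and it would be useful to determine the regret jointly in $k$ and $\varepsilon$. We have also assumed continuous event times and censoring that is independent of the covariates. The corresponding theory for tied times, and for censoring that is independent only given the covariates, is open.
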